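\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[top=1in,left=1.25in,textwidth=6in,textheight=9in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\mdl}{\textsc{mdl}}
\newcommand{\dkt}{\textsc{dkt}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\E}{\mathbb E}
\newcommand{\block}[1]{\smallskip\par\noindent\textsl{#1 ---}}

\title{\large On the Exact Minimax Redundancy of Probability Estimation\\ under Total Variation Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

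\begin{document}
\maketitle

\begin{center}
\parbox{.9\textwidth}{\small
\textbf{Abstract.}
Compression algorithms follow changing statistics by discounting letter frequencies.
A natural benchmark for this task is a competitor that may change its distribution in every step, as long as the $\ell_1$-distances of consecutive distributions sum to at most $V$.
For sequences of length $n$ over $N$ letters, the minimax redundancy against this benchmark has been known only up to a factor $\sqrt{\ln n}$.
We determine it including the leading constant: it is $(1+o(1))\sqrt{\kappa_N\,nV}$ nats whenever $V$ is bounded away from zero and $V=o(n)$.
The binary constant $\kappa_2$ is the threshold of an explicit Sturm--Liouville equation (numerically $\kappa_2\approx0.69$), and $\kappa_N/N\to2\kappa_2$.
The same formula gives the minimax dynamic regret of portfolio selection.
Discounted frequencies come within a constant factor of the optimum, but for a binary alphabet the discounted KT-estimator misses it for every discount factor.}
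\end{center}

\section{Introduction}

\paragraph{Background.}
A statistical compressor predicts a distribution for the next letter and pays the negative logarithm of the probability of the letter that occurs.
Its predictions are built from small estimators, one per context, and each of them has to cope with statistics that change along the input.
The usual remedy is to discount old letter counts.
An estimator is judged by its \emph{redundancy}, the amount by which its code length exceeds that of the best competitor from some class.

The classical competitor is piecewise stationary and is charged for its number of segments.
This treats a tiny change like a complete reversal, and it excludes gradual drift.
A finer measure is the total distance $V$ that the competitor's distribution travels.
We ask how small the redundancy against such competitors can be, and how close discounting gets to this limit.

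\paragraph{Previous Work.}
Against competitors with few segments, the optimal redundancy is logarithmic per segment and its leading constant is known \cite{merhav93,shamir99,willems96}.
Howard and Vitter \cite{howard91} expressed the code length of discounted frequencies by a weighted entropy.
Mattern \cite{mattern13} compared them with a competitor of $s$ segments and obtained redundancy $O(s\sqrt n\ln n)$.
He asked for bounds in terms of the summed dissimilarity of neighboring segments, and singled out exponential aging of the counts for further study.
He later proved the bound $O(s\sqrt n)$ for exponential smoothing on a binary alphabet \cite{mattern15}, and gave a bound in terms of the total $\ell_1$-variation $V$ \cite{mattern17}.
Tuned to $V\ge1$, the latter is $O(\sqrt{NnV\ln(Nn)})$.

Zhang, Wang, Zhao and Jamieson \cite{zhang26} studied the same benchmark in portfolio selection, which has the same minimax value (Corollary~\ref{cor:portfolio}).
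In the range of $V$ considered here they proved the lower bound $\Omega(\sqrt{NnV})$ and the upper bound $O(\sqrt{NnV\ln n})$.
This differs from the square loss and from exp-concave losses with bounded gradients, where the rate is $n^{1/3}V^{2/3}$ up to logarithmic factors \cite{baby19,baby21}.
Leading constants for nonparametric classes are known in few cases, renewal processes being one \cite{flajolet02}.
For Gaussian observations and convex classes there is an exact expression in terms of intrinsic volumes \cite{mourtada23}.
We know of no leading constant for the total variation class.

\paragraph{Our Contribution.}
Let $R_n(V)$ be the minimax redundancy on individual sequences against competitors of $\ell_1$-variation at most $V$.
Our first main result (Theorem~\ref{thm:main1}) is
\[
  R_n(V)=(1+o(1))\sqrt{\kappa_N\,nV}
\]
for every fixed alphabet size $N$, if $V$ is bounded away from zero and $V=o(n)$.
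The leading term comes entirely from rare letters, whose probability has order $\sqrt{V/n}$, and $\kappa_N$ is the growth rate of a limiting problem for Poisson processes.
For $N=2$ we solve this problem: $\kappa_2$ is the parameter value from which on an explicit linear differential equation has a positive solution (Definition~\ref{dfn:kappa}).
The same number governs large alphabets, since $\kappa_N/N\to2\kappa_2$.

Our second main result (Theorem~\ref{thm:main2}) compares exponential aging with this limit.
The discounted KT-estimator is within a factor $\sqrt{e/\kappa_2}$ of the optimum for every $N$.
For $N=2$ it is strictly suboptimal, whatever its discount factor.

There are three limitations.
We do not know an efficient model that attains the optimal constant.
For $N\ge3$ the constant is characterized as a growth rate, not by a differential equation.
The value $\kappa_2\approx0.69$ stems from an uncertified numerical integration; we prove $1/e\le\kappa_2\le e/2$, and no proof uses the numerical value.

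Section~\ref{sec:prelim} fixes the notation and defines the constant.
Section~\ref{sec:closeups} solves the Poisson problem.
Section~\ref{sec:analysis} relates it to code lengths and derives both main results.
Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
The alphabet is $\X=\{1,\dots,N\}$ with $N\ge2$ fixed, and $x^n=x_1\dots x_n$ is a sequence over $\X$.
Code lengths are in nats.
For a vector $r$ we write $|r|$ for its $\ell_1$-norm, and $\mathbf 1_x$ is the unit vector of letter $x$.
We set $a_+=\max\{a,0\}$.
For a power series in $z$, the operator $D=z\,\partial/\partial z$ multiplies the coefficient of $z^m$ by $m$.

\paragraph{Models.}
A \emph{model} $\mdl$ predicts a distribution for $x_t$ from $x^{t-1}$.
The product of the predicted probabilities is $\mdl(x^n)$, and the code length is $\ell(x^n;\mdl)=-\ln\mdl(x^n)$.
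Every distribution on $\X^n$ arises in this way.

\begin{dfn}
A \emph{competitor} is a sequence $p=(p_1,\dots,p_n)$ of distributions over $\X$.
It assigns probability $p(x^n)=\prod_t p_t(x_t)$ and code length $\ell(x^n;p)=-\ln p(x^n)$.
Its \emph{variation} is $V(p)=\sum_{t<n}|p_{t+1}-p_t|$.
The \emph{minimax redundancy} is
\[
  R_n(V)=\min_{\mdl}\ \max_{x^n}\ \sup_{V(p)\le V}\big[\ell(x^n;\mdl)-\ell(x^n;p)\big].
\]
\end{dfn}

\noindent
By Shtarkov's theorem \cite{shtarkov87},
\begin{equation}\label{eq:shtarkov}
  R_n(V)=\ln\sum_{x^n}\ \sup_{V(p)\le V}p(x^n).
\end{equation}
We call $V=V(n)$ \emph{admissible} if $\liminf V>0$ and $V=o(n)$.

\paragraph{Algorithm Discounted KT ($\dkt$).}
This estimator \cite{oneill12} has a real parameter $\tau\ge2$ and discount factor $c=1-1/\tau$.
It keeps a vector of counts with $s_0=0$ and $s_t=c\,s_{t-1}+\mathbf 1_{x_t}$.
The total count is $m_t=|s_t|=\tau(1-c^t)$.
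In step $t$ it gives letter $x$ the probability
\[
  \frac{c\,s_{t-1}(x)+1/2}{c\,m_{t-1}+N/2}.
\]

\paragraph{The Constant.}
For $x\ge0$ let
\[
  w(x,z)=\sum_{0\le j\le x}\frac{z^j(j-x)^j}{j!},
\]
and let $w(x,z)=0$ for $x<0$.
This function goes back to Erlang's work on waiting times \cite{erlang09}.
It equals $1$ on $[0,1]$ and satisfies $\partial_x w(x,z)=-z\,w(x-1,z)$ for $x>1$.

\begin{dfn}\label{dfn:kappa}
For $\sigma>0$ and $\lambda\ge1$ put $z_\sigma(\lambda)=e^{-1-\sigma/\lambda}$ and $W_\sigma(\lambda)=w(\lambda,z_\sigma(\lambda))$.
Let $a_\sigma(\lambda)$ solve
\begin{equation}\label{eq:ode}
  (W_\sigma a')'+\frac1\lambda\,\frac{\partial W_\sigma}{\partial\sigma}\,a=0,\qquad a(1)=a'(1)=1,
\end{equation}
where primes denote derivatives in $\lambda$.
We define
\[
  \kappa=\inf\{\sigma>0\mid a_\sigma(\lambda)>0\text{ for all }\lambda\ge1\}.
\]
\end{dfn}

\noindent
Lemma~\ref{lem:volumes} shows $0<W_\sigma\le1$, so $a_\sigma$ is defined on all of $[1,\infty)$.

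\section{Rare Letters -- Closeups}\label{sec:closeups}

\paragraph{The Poisson Problem.}
Suppose that $d=N-1$ letters have probabilities of order $1/\tau$, and measure time in units of $\tau$ steps.
For large $\tau$ their occurrences look like a Poisson process with $d$ types of points.
We now define the analogue of \eqref{eq:shtarkov} for this process, with a penalty in place of the constraint.

A \emph{configuration} $\omega\in\Omega(T)$ consists of $k\ge0$ times $0<t_1<\dots<t_k<T$ with types $j_1,\dots,j_k\in\{1,\dots,d\}$.
Integration over $\omega$ means summing over $k$ and the types, and integrating over the times.
An \emph{intensity} is a right-continuous function $\lambda\colon\mathbb R\to[0,\infty)^d$ that is piecewise constant, has finitely many jumps and has compact support.
Let $\TV(\lambda_j)$ be the sum of the absolute jumps of coordinate $j$, and put
\[
  \Var(\lambda)=\sum_j\TV(\lambda_j)+\TV\Big(\sum_j\lambda_j\Big),\qquad
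  L_\lambda(\omega)=e^{-\int|\lambda|}\prod_i\lambda_{j_i}(t_i).
\]
Thus $\Var$ is the variation in the norm $\|r\|=|r|+|\sum_jr_j|$, whose second term accounts for the one frequent letter.
Define
\[
  Z_d(T)=\int_{\Omega(T)}\sup_\lambda L_\lambda(\omega)\,e^{-\Var(\lambda)/4}\,d\omega,\qquad
  \kappa_N=\sup_{T>0}\frac{\ln Z_{N-1}(T)}T .
\]
The supremum over $\lambda$ is unchanged if we require that $\lambda$ vanish outside $[0,T)$ and have rational values and jump times (move the jumps slightly to the left).
In particular the integrand is measurable.
In this section we allow $\kappa_N=\infty$; Lemma~\ref{lem:lower} excludes it.

\begin{lem}\label{lem:growth}
\textup{(a)} $T^{-1}\ln Z_{N-1}(T)\to\kappa_N$ as $T\to\infty$, and $\kappa_2\ge1/e$.

\noindent\textup{(b)} $(N-1)\kappa_2\le\kappa_N\le2(N-1)\kappa_2$.

\noindent\textup{(c)} $\kappa_N/(N-1)\to2\kappa_2$ as $N\to\infty$.
\end{lem}
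\begin{proof}
\block{Part (a).}
Adding intensities gives $Z_d(T+T')\ge Z_d(T)Z_d(T')$.
Since $Z_d\ge1$, Fekete's lemma yields the limit.
For $d=1$, a narrow spike of height $1$ at every point shows that the integrand is at least $e^{-k}$.
Hence $Z_1(T)\ge e^{T/e}$.

\block{Part (b).}
We have $\sum_j\TV(\lambda_j)\le\Var(\lambda)\le2\sum_j\TV(\lambda_j)$.
With either bound in place of $\Var$ the integral factorizes over the types.
So $Z_1(T)^d\le Z_d(T)\le Z^\circ(T)^d$, where $Z^\circ$ is the integral for one type with penalty $\TV(\lambda)/4$.
Doubling time and halving the intensity gives $Z^\circ(T)=Z_1(2T)$.

\block{Part (c).}
We let all types jump on a common grid, so that their jumps mostly cancel in the sum.
Fix $a<2\kappa_2$.
By monotone convergence there are integers $T$, $M$ and a finite family $\F$ of one-type intensities, vanishing outside $[0,T)$ and jumping only at multiples of $1/M$, with
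\[
  Z_\F:=\int_{\Omega(T)}\max_{\lambda\in\F}L_\lambda(\omega)e^{-\TV(\lambda)/4}\,d\omega\ \ge\ e^{aT}.
\]
Note that $Z_\F\le|\F|$.
Draw $\omega$ with density proportional to the integrand, and let $\lambda^\omega$ be a maximizer.

Let $d$ be a multiple of $MT$, and let $K\ge1$.
For type $j$ place $K$ independent copies of $(\omega,\lambda^\omega)$ side by side, starting at time $(j\bmod MT)/M$.
Call the resulting intensity $\lambda_j$.
By Jensen's inequality,
\[
  \ln Z_d((K+1)T)\ \ge\ dK\ln Z_\F-\tfrac14\,\E\,\TV\Big(\sum_j\lambda_j\Big).
\]
At each grid point, the jump of $\sum_j\lambda_j$ is a sum of at most $2d$ independent bounded terms.
Every grid point in $[0,KT)$ is the start of equally many copies, and the jumps of $\E\lambda^\omega$ sum to zero.
So at grid points in $[T,KT)$ the jump has mean zero and expected size $O(\sqrt d)$.
Therefore $\E\,\TV(\sum_j\lambda_j)=O(K\sqrt d+d)$, with constants that depend only on $\F$, $M$ and $T$.
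Letting $K\to\infty$ gives $\kappa_{d+1}\ge ad-O(\sqrt d)$.
Since $\kappa_N$ is nondecreasing in $N$, the claim follows with (b).
\end{proof}

\paragraph{Clusters.}
For the rest of this section let $d=1$, so the penalty is $\TV(\lambda)/2$.
For $k\ge1$ points with gaps $g_i=t_{i+1}-t_i$ define
\begin{equation}\label{eq:phi}
  \Phi(g)=\max_{\lambda_1,\dots,\lambda_k>0}\Big[\sum_i\ln\lambda_i-\sum_i\lambda_i+\sum_{i<k}(1-g_i)_+\min\{\lambda_i,\lambda_{i+1}\}\Big].
\end{equation}
A \emph{cluster} is a sequence of points with all gaps below $1$.
The total weight of all clusters is
\[
  F(\sigma)=\sum_{k\ge1}\int_{(0,1)^{k-1}}e^{\Phi(g)-\sigma|g|}\,dg .
\]

\begin{lem}\label{lem:renewal}
$\kappa_2=\inf\{\sigma>0\mid e^{-\sigma}F(\sigma)\le\sigma\}$.
\end{lem}
\begin{proof}
Fix the values $\lambda_i=\lambda(t_i)$, and let $\mu$ be the minimum of $\lambda$ on $[t_i,t_{i+1}]$.
This interval contributes at least
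\[
  g_i\mu+\tfrac12(\lambda_i+\lambda_{i+1}-2\mu)\ \ge\ \tfrac12(\lambda_i+\lambda_{i+1})-(1-g_i)_+\min\{\lambda_i,\lambda_{i+1}\}
\]
to $\int\lambda+\TV(\lambda)/2$.
The two outer intervals contribute at least $\lambda_1/2$ and $\lambda_k/2$.
We approach these bounds with narrow spikes at the points, and with the value $\min\{\lambda_i,\lambda_{i+1}\}$ on gaps below $1$ and $0$ elsewhere.
So the integrand of $Z_1$ is $e^{\Phi(g)}$.
As $\TV(\lambda)/2\ge\max_i\lambda_i$, the maximum in \eqref{eq:phi} is attained.

The function $\Phi$ is additive across gaps of length at least $1$, and $\int_1^\infty e^{-\sigma g}dg=e^{-\sigma}/\sigma$.
Splitting a configuration into clusters gives
\[
  \int_0^\infty e^{-\sigma T}Z_1(T)\,dT=\frac1\sigma+\frac{F(\sigma)}{\sigma^2}\sum_{i\ge0}\Big(\frac{e^{-\sigma}F(\sigma)}\sigma\Big)^i .
\]
By Lemma~\ref{lem:growth}(a) the left side is finite for $\sigma>\kappa_2$ and infinite for $\sigma<\kappa_2$.
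The right side is finite if and only if $e^{-\sigma}F(\sigma)<\sigma$.
Since $F$ is nonincreasing, we may replace $<$ by $\le$ in the infimum.
\end{proof}

\paragraph{Runs.}
The maximizer in \eqref{eq:phi} is a taut string in the sense of \cite{davies01,mammen97}.
We compute $F$ by integrating over maximizers instead of gaps.
This is in the spirit of the decomposition of a path along the faces of its convex minorant \cite{pitman12}.
For $\lambda\ge1$ let
\[
  \U_m=\{u\in[0,\lambda-1]^m\mid u_{i+1}<u_i+1\text{ for all }i<m\},
\]
and define three power series in $z$:
\begin{align*}
  S_0&=1+\sum_{m\ge1}z^m\vol_m(\U_m),\\
  S_1&=\sum_{m\ge1}z^m\vol_{m-1}(\U_m\cap\{u_1=0\}),\\
  S_2&=\sum_{m\ge2}z^m\vol_{m-2}(\U_m\cap\{u_1=0,\ u_m=\lambda-1\}).
\end{align*}
A single point has $0$-dimensional volume $1$.
By the symmetry $u_i\mapsto\lambda-1-u_{m+1-i}$, we may replace $u_1=0$ by $u_m=\lambda-1$ in $S_1$.
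For fixed $\sigma$ put
\[
  Q(\lambda,f)=DS_2+\frac{2f}\lambda\,DS_1+\frac{f^2}{\lambda^2}\,DS_0,\qquad\text{evaluated at }z=z_\sigma(\lambda).
\]

\begin{lem}\label{lem:runs}
We have $e^{-\sigma}F(\sigma)=e^{-1-\sigma}+f(1)$, where $f\colon[1,\infty)\to[0,\infty]$ is the smallest solution of
\begin{equation}\label{eq:integral}
  f(\lambda)=\int_\lambda^\infty Q(x,f(x))\,dx .
\end{equation}
\end{lem}
\begin{proof}
The cluster with one point contributes $e^{-1}$ to $F$.
From now on let $k\ge2$.

\block{Optimality conditions.}
The objective in \eqref{eq:phi} is strictly concave, so it has a unique maximizer.
We call its coordinates $\lambda_i$ \emph{levels} and put $y_i=1/\lambda_i$.
A supergradient of $(1-g_i)\min\{\lambda_i,\lambda_{i+1}\}$ divides the weight $1-g_i$ between the two coordinates and gives nothing to a strictly larger one.
Let $v_{i+1}$ be the share of coordinate $i+1$, and let $v_1=0$.
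Stationarity says that $y_i$ equals $1$ minus the two shares of coordinate $i$.
So $(\lambda_i)$ is the maximizer if and only if some $v$ satisfies
\begin{equation}\label{eq:kkt}
\begin{gathered}
  v_1=0,\qquad v_k+y_k=1,\qquad 0\le v_i\le1-y_i,\qquad g_i=v_i+y_i-v_{i+1},\\
  v_{i+1}=0\ \text{ if }\lambda_{i+1}>\lambda_i,\qquad v_i+y_i=1\ \text{ if }\lambda_{i+1}<\lambda_i .
\end{gathered}
\end{equation}
Here $v$ is determined by $g$ and $y$, so $g\leftrightarrow(y,v)$ is a bijection.
All levels are at least $1$.
Multiplying the stationarity conditions by $\lambda_i$ and summing shows that the last two sums in \eqref{eq:phi} add up to $-k$.
Hence $e^{\Phi(g)}=\prod_i(\lambda_i/e)$.

\block{Change of variables.}
A \emph{run} is a maximal group of consecutive points of equal level.
Consider a run of $m$ points at level $\lambda=1/y$.
Let $\alpha=1$ if it has a higher neighbor on the left, and $\alpha=0$ otherwise.
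Define $\beta$ in the same way on the right.
By \eqref{eq:kkt} the first $v$ of the run is $0$ if $\alpha=0$, and the last is $1-y$ if $\beta=0$.
The other $m-2+\alpha+\beta$ values are free.
The case $m=1$, $\alpha=\beta=0$ cannot occur, since it forces level $1$ next to a lower level.

We assign to the run its inner gaps and its gaps to higher neighbors.
The latter are $1-v_{\text{first}}$ on the left and $v_{\text{last}}+y$ on the right.
Every gap is assigned to exactly one run and depends only on the variables of that run.
The gaps of our run sum to $my+\alpha+\beta-1$.
Each of their other partial sums has the form $\alpha+iy-v$, with a different free value $v$ each time.
So the map from $y$ and the free values to the gaps has Jacobian $m$ in absolute value.

Put $v=yu$.
Positivity of the gaps and the bounds on $v$ say exactly that $u\in\U_m$.
The condition $g_i<1$ then holds outside a null set.
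With $z=z_\sigma(\lambda)$ and $|dy|=d\lambda/\lambda^2$, the run contributes to $e^{\Phi(g)-\sigma|g|}dg$ the factor
\[
  e^{-\sigma(\alpha+\beta-1)}\cdot m\,z^m\lambda^{-\alpha-\beta}\,du\,d\lambda .
\]
Over all runs of a cluster the numbers $\alpha+\beta-1$ sum to $-1$, so the first factors multiply to $e^\sigma$.
We omit them.
After summing over $m$ and integrating over $u$, the run has weight $\lambda^{-\alpha-\beta}DS_{2-\alpha-\beta}\,d\lambda$.
The only constraint that links different runs is the order of adjacent levels.

\block{Recursion.}
Let $f(\lambda)$ be the total weight of clusters with $k\ge2$ and all levels above $\lambda$.
Outside a null set the lowest run is unique; let $x$ be its level.
To its left there is nothing ($\alpha=0$) or an arbitrary such cluster with all levels above $x$ ($\alpha=1$).
The same holds to its right.
This gives \eqref{eq:integral}.
Iterating \eqref{eq:integral} from the zero function counts the clusters of bounded recursion depth.
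The iterates increase to $f$, so $f$ is the smallest solution.
\end{proof}

\noindent
Next we evaluate the three series.
We abbreviate $w=w(\lambda,z)$, $w_1=w(\lambda-1,z)$ and $w_2=w(\lambda-2,z)$.

\begin{lem}\label{lem:volumes}
The series converge for $|z|<1/e$, and for almost every $\lambda\ge1$
\[
  S_0=\frac1w,\qquad S_1=\frac{zw_1}w,\qquad S_2=z^2\Big(\frac{w_1^2}w-w_2\Big).
\]
The first two identities hold for all $\lambda\ge1$.
At $z=z_\sigma(\lambda)$ we have $S_0\ge e^{z(\lambda-1)}$ and $DS_1\le\sqrt{\lambda/(2\sigma)}$.
\end{lem}
\begin{proof}
For $0\le x\le\lambda-1$ let $A(x)=1+\sum_{m\ge1}z^m\vol_m(\U_m\cap\{u_1<x+1\})$.
Then $S_0=A(\lambda-1)$ and $S_1=zA(0)$.

\block{Bounds.}
Without the upper limit $\lambda-1$ on the coordinates, the $m$-th volume in $A(x)$ becomes the Abel polynomial $P_m(x)=(x+1)(x+m+1)^{m-1}/m!$.
Indeed, $P_0=1$ and $P_m(x)=\int_0^{x+1}P_{m-1}$.
Since $P_m(x)\le e^{x+m+1}$, the series $A$ converges for $|z|<1/e$.
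The coefficient of $z^m$ in $S_1$ is at most $P_{m-1}(0)=m^{m-1}/m!$.
So at $z=z_\sigma(\lambda)$, by Stirling's formula,
\[
  DS_1\le\sum_{m\ge1}\frac{e^{-m\sigma/\lambda}}{\sqrt{2\pi m}}\le\sqrt{\frac\lambda{2\sigma}} .
\]
All decreasing sequences lie in $\U_m$, which gives $S_0\ge e^{z(\lambda-1)}$.

\block{Identities.}
Let $I(x)=1+z\int_0^xA$.
Then $A(x)=I(\min\{x+1,\lambda-1\})$.
Consider the function that equals $I(\lambda-x)/I(\lambda-1)$ on $[1,\lambda]$ and $1$ on $[0,1]$.
It satisfies the delay equation of $w(x,z)$, so it is $w(x,z)$.
Now $I(0)=1$ yields the formulas for $S_0$ and $S_1$.

Finally, split a sequence counted by $S_1$ with $m\ge2$ at its largest coordinate, of value $x-1$ say.
The part up to this coordinate is counted by $S_2$ and the rest by $S_0$, both with parameter $x$.
Hence $\partial_\lambda S_1=S_2S_0$, coefficient by coefficient, for almost every $\lambda$.
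Differentiating $zw_1/w$ gives the formula for $S_2$, and with it the convergence.
\end{proof}

\noindent
Equation \eqref{eq:integral} is a Riccati equation, and one substitution turns it into \eqref{eq:ode}.

\begin{prp}\label{prp:kappa}
$\kappa_2=\kappa$.
\end{prp}
\begin{proof}
Fix $\sigma>0$.
Let $f$ be as in Lemma~\ref{lem:runs}, and let $f^*$ solve
\begin{equation}\label{eq:riccati}
  -(f^*)'=Q(\lambda,f^*),\qquad f^*(1)=\sigma-e^{-1-\sigma}.
\end{equation}
By Lemmas~\ref{lem:renewal} and~\ref{lem:runs} it suffices to prove that three statements are equivalent:
(i)~$f(1)\le f^*(1)$; (ii)~$f^*$ exists on $[1,\infty)$; (iii)~$a_\sigma>0$ on $[1,\infty)$.

\block{(i) implies (ii).}
Here $f$ is a finite solution of the differential equation in \eqref{eq:riccati}.
Solutions do not cross, so $f^*\ge f\ge0$ as long as $f^*$ exists.
Then $f^*$ is nonincreasing and cannot blow up.

\block{(ii) implies (i).}
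We first show $f^*\ge0$.
Otherwise $\varphi=-f^*$ is positive at some $\lambda_0$.
With $B=DS_1/\lambda$ and $C=DS_0/\lambda^2$ we have $\varphi'\ge-2B\varphi+C\varphi^2$.
So $\varphi$ stays positive, and $H=\exp(-2\int_{\lambda_0}^\lambda B)$ satisfies $(H/\varphi)'\le-CH$.
By Lemma~\ref{lem:volumes}, $H\ge e^{-O(\sqrt\lambda)}$, while $C\ge(S_0-1)/\lambda^2$ grows exponentially.
Hence $H/\varphi$ becomes negative, a contradiction.
It follows that $f^*(\lambda)\ge\int_\lambda^\infty Q(x,f^*(x))\,dx$.
Thus $f^*$ bounds all iterates of \eqref{eq:integral}, and $f^*\ge f$.

\block{(ii) is equivalent to (iii).}
Comparing coefficients gives the first of the identities
\[
  M:=D(zw_1)=Dw+\lambda zw_1,\qquad D(z^2w_2)=zDw_1+\lambda z^2w_2 .
\]
The second follows from the first, taken at $\lambda-1$.
Along $z=z_\sigma(\lambda)$ the total derivative in $\lambda$ is $\partial_\lambda+(\sigma/\lambda^2)D$.
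Write $W=W_\sigma$ and put
\[
  G=f^*+\lambda zw_1,\qquad\psi=G/W,\qquad\rho=\lambda+\sigma .
\]
By Lemma~\ref{lem:volumes}, $Q(\lambda,f^*)=2M\psi/\lambda-\psi^2Dw/\lambda^2-D(z^2w_2)$.
Also $(\lambda zw_1)'=zw_1-\lambda z^2w_2+\sigma M/\lambda$.
With the two identities we obtain
\[
  G'=\frac{M(\rho-2\psi)}\lambda+\frac{\psi^2Dw}{\lambda^2},\qquad
  W'=\frac{\rho\,Dw}{\lambda^2}-\frac M\lambda .
\]
Therefore $(\rho W-G)'=W+2(\rho-\psi)W'-(\rho-\psi)^2Dw/\lambda^2$.
So $\xi=(\rho W-G)/W^2$ satisfies
\[
  \xi'=\frac1W+U\xi^2,\qquad\xi(1)=1,\qquad\text{where }U=-\frac{Dw}{\lambda^2}=\frac1\lambda\frac{\partial W_\sigma}{\partial\sigma}.
\]
With $a=a_\sigma$ and $b=Wa'$, equation \eqref{eq:ode} reads $a'=b/W$, $b'=-Ua$.
Hence $\xi=a/b$, and (ii) holds if and only if $b$ never vanishes.

If $b$ never vanishes, then $a$ is increasing, which gives (iii).
Conversely assume (iii).
Since $U=W^2DS_0/\lambda^2>0$ for $\lambda>1$, the function $b$ is strictly decreasing.
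If it had a zero, then $a'=b/W\le b$ would eventually stay below a negative constant, contradicting (iii).
\end{proof}

\section{Code Length Analysis}\label{sec:analysis}

\paragraph{Redundancy Bounds.}
We start with a bound for Algorithm $\dkt$, which both main results need.
Its proof passes through the weighted entropy of Howard and Vitter \cite{howard91}.
The summation by parts that follows resembles the conversion of discounted into dynamic regret in \cite{jacobsen24}.

\begin{prp}\label{prp:dkt}
For every $\tau\ge2$, every sequence $x^n$ and every competitor $p$,
\[
  \ell(x^n;\dkt)-\ell(x^n;p)\le\frac{(N-1)n}{2\tau}+\frac{e\tau V(p)}2+N\Big(\frac n{\tau^2}+\ln n+3\Big).
\]
\end{prp}
\begin{proof}
By continuity we may assume that all $p_t(x)$ are positive.

\block{Weighted entropy.}
Let $\eta(a)=a\ln a$ and $G(s)=\eta(|s|)-\sum_x\eta(s(x))$, so that $G(cs)=cG(s)$.
For $a\ge0$ we have $\eta(a+1)-\eta(a)-1=\int_a^{a+1}\ln u\,du$.
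Expanding the logarithm at $a+1/2$ gives
\[
  0\le\ln(a+\tfrac12)-\int_a^{a+1}\ln u\,du=\sum_{j\ge1}\frac{(2a+1)^{-2j}}{2j(2j+1)}\le\frac1{2(2a+1)^2}.
\]
We use the left bound with $a=c\,s_{t-1}(x_t)$ and the right bound with $a=c\,m_{t-1}=m_t-1$.
Then step $t$ costs at most
\begin{multline*}
  G(s_t)-cG(s_{t-1})+\frac{N-1}{2m_t-1}+\frac1{2(2m_t-1)^2}\\
  \le G(s_t)-cG(s_{t-1})+\frac{N-1}{2m_t}+\frac N{2m_t^2}.
\end{multline*}
Since $1/m_t\le1/\tau+1/t$, the last two terms sum to at most $(N-1)n/(2\tau)+N(n/\tau^2+\ln n+3)$.
It remains to show
\[
  \Gamma:=\frac1\tau\sum_{t<n}G(s_t)+G(s_n)\le\ell(x^n;p)+\frac{e\tau V(p)}2 .
\]

\block{Summation by parts.}
Every positive vector $r$ satisfies $G(s)\le-\sum_xs(x)\ln r(x)+|s|(|r|-1)$.
Define, letter by letter, $q_1=p_1$ and $q_{t+1}=\max\{p_{t+1},cq_t\}$.
We apply the inequality to $s_t$ with $r=q_t^\tau q_{t+1}^{1-\tau}$ for $t<n$, and to $s_n$ with $r=q_n$.
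Let $\phi(a,b)=a^\tau b^{1-\tau}-\tau a+(\tau-1)b$, which is nonnegative.
From $s_t-cs_{t-1}=\mathbf 1_{x_t}$, $m_t-cm_{t-1}=1$ and $m_t\le\tau$ we get
\begin{equation}\label{eq:parts}
  \Gamma\le-\sum_t\ln q_t(x_t)+\sum_t(|q_t|-1)+\sum_{t<n}\sum_x\phi(q_t(x),q_{t+1}(x)).
\end{equation}
The first term is at most $\ell(x^n;p)$, because $q_t\ge p_t$.

\block{Variation.}
Put $a=q_t(x)$ and $b=q_{t+1}(x)$, so $b\ge ca$.
If $b\ge a$, then $b=p_{t+1}(x)$ and $\phi(a,b)\le(\tau-1)(b-a)$.
If $b<a$, then $b-p_{t+1}(x)\le(\tau-1)(a-b)$, since the left side vanishes unless $b=ca$.
In this case convexity in $b$ and $c^{1-\tau}\le e$ also give
\[
  \phi(a,b)\le(a-b)\,\tau\,\phi(1,c)\le(a-b)\big((e-1)\tau-(\tau-1)\big).
\]
So the last two terms of \eqref{eq:parts} are at most $\tau$ times the total increase of $q$ plus $(e-1)\tau$ times its total decrease.
Each increase of $q$ is at most the simultaneous increase of $p$.
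As $q_1=p_1$ and $q_n\ge p_n$, the total decrease of $q$ is at most that of $p$ as well.
For $p$ both totals equal $V(p)/2$.
\end{proof}

\noindent
We now connect code lengths with the Poisson problem.
The easier direction concerns the penalized sum
\[
  Y_n(\tau)=\sum_{x^n}\sup_p\ p(x^n)\,e^{-\tau V(p)/4}.
\]

\begin{lem}\label{lem:lower}
If $\tau\to\infty$ and $n/\tau\to\infty$, then $\liminf\frac\tau n\ln Y_n(\tau)\ge\kappa_N$.
Consequently $\kappa_N\le e(N-1)$ and $\kappa_2\le e/2$.
\end{lem}
\begin{proof}
Fix $T$ and let $B=\lceil T\tau\rceil$.
Let $Y^\circ$ be defined like $Y_B(\tau)$, but with $|p_1-\mathbf 1_N|+|p_B-\mathbf 1_N|$ added to the variation.
Concatenating blocks and padding with letter $N$ gives $Y_n(\tau)\ge(Y^\circ)^{\lfloor n/B\rfloor}$.

Let $\omega\in\Omega(T)$ have $k$ points.
For large $\tau$ the positions $\lceil\tau t_i\rceil$ are distinct.
Let $x^B$ have letter $j_i$ at these positions and letter $N$ elsewhere.
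The configurations that lead to a given $x^B$ have measure at most $\tau^{-k}$.
Given an intensity $\lambda$, put $p_t(j)=\lambda_j(t/\tau)/\tau$ for $j<N$ and give the remaining probability to letter $N$.
The variation, including the two added terms, is at most $\Var(\lambda)/\tau$.
By right-continuity, $\tau^kp(x^B)\to L_\lambda(\omega)$.
Fatou's lemma yields $\liminf Y^\circ\ge Z_{N-1}(T)$.
Since $T$ is arbitrary, the first claim follows.

Now take $\tau=\sqrt n$ and apply Proposition~\ref{prp:dkt} with parameter $\tau/(2e)$.
This gives $\ln Y_n(\tau)\le(e(N-1)+o(1))n/\tau$, so $\kappa_N\le e(N-1)$.
Lemma~\ref{lem:growth}(c) then gives $2\kappa_2\le e$.
\end{proof}

\noindent
For the other direction we must show that frequent letters contribute nothing to the leading term, although a letter may switch between being rare and being frequent.

\begin{lem}\label{lem:upper}
For admissible $V$ we have $R_n(V)\le(1+o(1))\sqrt{\kappa_NnV}$.
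\end{lem}
\begin{proof}
Let $\tau=\lceil2\sqrt{\kappa_Nn/V}\,\rceil$.
Then $\tau\to\infty$, $\tau V=\Theta(n/\tau)$ and $n/\tau=\Omega(\tau)$.
All estimates below are for large $n$ and are uniform over competitors with $V(p)\le V$.

\block{A threshold.}
Let $X(\theta)$ count the pairs $(t,x)$ for which exactly one of $p_t(x)$ and $p_{t+1}(x)$ is below $\theta$.
Then $\int_0^1X(\theta)\,d\theta=V(p)$.
So some $\theta\in[\tau^{-1/2},\tau^{-1/4}]$ satisfies
\begin{equation}\label{eq:cross}
  \theta X(\theta)\le4V/\ln\tau .
\end{equation}
Call letter $x$ \emph{rare} in step $t$ if $p_t(x)<\theta$, and \emph{frequent} otherwise.
The rare letters have total probability at most $N\tau^{-1/4}\le1/2$, so there are at most $d=N-1$ of them.
Let $\tilde p_t$ be $p_t$ conditioned on the frequent letters.

\block{Outlines.}
Cut $[1,n]$ greedily into segments of length at most $\tau^{9/8}$, inside which the set of rare letters is constant and $p$ has variation at most $\tau^{-7/8}$.
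The number of segments is
\[
  O\big(1+n\tau^{-9/8}+X(\theta)+V\tau^{7/8}\big)=O(n\tau^{-9/8}).
\]
For each segment choose a distribution $q$ on its frequent letters whose values are multiples of $1/\tau$ and lie within $1/\tau$ of those of the first $\tilde p_t$.
The \emph{outline} of $p$ lists the segments, their rare letters and their distributions $q$.
There are $\tau^{O(1)}$ choices per segment, hence $e^{o(n/\tau)}$ outlines.
So it suffices to bound the sum in \eqref{eq:shtarkov} over the competitors with one fixed outline.

Let $y_t=x_t$ if $x_t$ is rare in step $t$, and $y_t=*$ otherwise.
Then $p(x^n)=p(y^n)\prod_{t:\,y_t=*}\tilde p_t(x_t)$, and therefore
\begin{equation}\label{eq:split}
  \sum_{x^n}\sup_pp(x^n)\le\Big(\sum_{y^n}\sup_pp(y^n)\Big)\cdot\max_{y^n}\sum_{x^n\mapsto y^n}\sup_p\prod_{t:\,y_t=*}\tilde p_t(x_t).
\end{equation}

\block{Frequent letters.}
Fix $y^n$ and a segment, and number its steps with $y_t=*$ by $1,\dots,m$, where we may assume $m\ge1$.
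Let $x_1,\dots,x_m$ be independent with distribution $q$.
The segment contributes at most $\E\sup_p\prod_t\tilde p_t(x_t)/q(x_t)$ to the second factor of \eqref{eq:split}.
Put $\zeta_t(x)=[x_t=x]/q(x)-1$, which has mean zero.
By $\ln u\le u-1$ and summation by parts,
\[
  \sum_t\ln\frac{\tilde p_t(x_t)}{q(x_t)}\le\sum_t\sum_x(\tilde p_t(x)-q(x))\zeta_t(x)\le\gamma\max_{i,x}\Big|\sum_{t\le i}\zeta_t(x)\Big|,
\]
with $\gamma=9\tau^{-7/8}$.
Indeed, $\tilde p$ has variation at most $4\tau^{-7/8}$ inside the segment, and $|\tilde p_m-q|\le N/\tau+4\tau^{-7/8}$.

Since $q(x)\ge\tau^{-1/2}/2$, we have $\gamma|\zeta_t(x)|\le1$ and
\[
  \E e^{\pm\gamma\zeta_t(x)}\le1+\gamma^2/q(x)\le\exp(162\,\tau^{-5/4}).
\]
We replace the maximum by a sum over $i$, $x$ and the sign.
As $m\le\tau^{9/8}$, the segment contributes at most $4Nm=\tau^{O(1)}$.
So the second factor of \eqref{eq:split} is $e^{o(n/\tau)}$.

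\block{Rare letters.}
Give the rare letters distinct types in $\{1,\dots,d\}$.
A letter keeps its type while it stays rare, and newly rare letters take the smallest free types.
This assignment depends only on the outline.
Let $r_t\in[0,\theta)^d$ list the probabilities of the rare letters by type, with zeros for free types, and let $r_0=r_{n+1}=0$.

The letters that are rare in both steps $t$ and $t+1$ contribute at most $|p_{t+1}-p_t|$ to $\|r_{t+1}-r_t\|$, because their total change is minus that of the other letters.
Each letter that crosses the threshold contributes at most $2\theta$.
By \eqref{eq:cross},
\[
  \sum_{t=0}^n\|r_{t+1}-r_t\|\le V+8V/\ln\tau+4N\theta=(1+o(1))V .
\]
Let $h(u)=-\ln(1-u)/u$ with $h(0)=1$.
Define the intensity $\lambda=\tau\,h(|r_t|)\,r_t$ on the cell $[(t-1)/\tau,t/\tau)$.
Since $h$ is smooth near $0$ and $|r_t|=o(1)$, we have $\Var(\lambda)\le(1+o(1))\tau V$.

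In a Poisson process of this intensity, cell $t$ is empty with probability $1-|r_t|$, and its first point has type $j$ with probability $r_t(j)$.
So $p(y^n)$ is the integral of $L_\lambda$ over a set of configurations that depends only on $y^n$ and the outline.
These sets are disjoint.
Hence the first factor of \eqref{eq:split} is at most
\[
  e^{(1+o(1))\tau V/4}\,Z_d(n/\tau)\le\exp\big((1+o(1))\tau V/4+\kappa_Nn/\tau\big).
\]
Substituting the value of $\tau$ completes the proof.
\end{proof}

\paragraph{First Main Result.}
It remains to turn the penalty of Lemma~\ref{lem:lower} into a constraint.

\begin{thm}\label{thm:main1}
For every $N\ge2$ and admissible $V$,
\[
  R_n(V)=(1+o(1))\sqrt{\kappa_N\,nV}.
\]
The constant $\kappa_2$ is the number $\kappa$ of Definition~\ref{dfn:kappa}, and $1/e\le\kappa\le e/2$.
Moreover $(N-1)\kappa\le\kappa_N\le2(N-1)\kappa$, and $\kappa_N/N\to2\kappa$ as $N\to\infty$.
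\end{thm}
\begin{proof}
The statements on the constants are Lemma~\ref{lem:growth}, Proposition~\ref{prp:kappa} and Lemma~\ref{lem:lower}.
The upper bound is Lemma~\ref{lem:upper}.

For the lower bound put $R=\sqrt{\kappa_NnV}$ and $\tau=2\sqrt{\kappa_Nn/V}$, so that $\kappa_Nn/\tau=\tau V/4=R/2$.
By Lemma~\ref{lem:lower}, $\ln Y_n(\tau)\ge(1/2-o(1))R$.
Fix $0<\eps<1$.
We sort the competitors in $Y_n(\tau)$ by the ratio $b=V(p)/V$.

\block{Large ratios.}
Proposition~\ref{prp:dkt} with parameter $\tau/(4e)$ gives
\[
  p(x^n)\,e^{-\tau V(p)/4}\le\dkt(x^n)\exp\big(O(R)-bR/4\big).
\]
So for a large constant $K$, the competitors with $b\ge K$ contribute at most $1$.

\block{Ratios away from $1$.}
By Lemma~\ref{lem:upper}, the competitors with $b\in[b_0,b_1]$ contribute at most $\exp((\sqrt{b_1}-b_0/2+o(1))R)$.
Note that $\sqrt b-b/2<1/2$ for $b\ne1$.
So we can cover $[0,K]\setminus(1-\eps,1+\eps)$ by finitely many intervals with $\sqrt{b_1}-b_0/2<1/2$.
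Their total contribution is $o(Y_n(\tau))$.

\block{Ratios near $1$.}
Thus the competitors with $|b-1|<\eps$ contribute at least $\exp((1/2-o(1))R)$.
They contribute at most $\exp(R_n((1+\eps)V)-(1-\eps)R/2)$.
Hence $R_n((1+\eps)V)\ge(1-\eps/2-o(1))R$.
We apply this with $V/(1+\eps)$ in place of $V$ and let $\eps\to0$.
\end{proof}

\noindent
With the numerical value $\kappa\approx0.69$, the minimax redundancy for a binary alphabet is about $0.83\sqrt{nV}$ nats, or $1.20\sqrt{nV}$ bits.
A classical reduction \cite{cover96}, \cite[Chapter~10]{plg} transfers the theorem to the problem of \cite{zhang26}.

\begin{cor}\label{cor:portfolio}
In portfolio selection with $N$ assets, the minimax regret in logarithmic wealth against all sequences of portfolios of $\ell_1$-path length at most $V$ equals $R_n(V)$.
For admissible $V$ it is therefore $(1+o(1))\sqrt{\kappa_NnV}$.
\end{cor}
\begin{proof}
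Markets whose price relatives $\rho_t$ are unit vectors give back the coding problem.
On any market, the wealth of $p$ is $\sum_{x^n}p(x^n)\prod_t\rho_t(x_t)$.
Replacing $p(x^n)$ by $\mdl(x^n)$ gives the wealth of a causal strategy, which divides its initial capital among the sequences $x^n$ of single assets.
The optimal model satisfies $\mdl(x^n)\ge e^{-R_n(V)}p(x^n)$ term by term.
\end{proof}

\paragraph{Second Main Result.}
We can now measure discounting against the optimum.
Let $R_n^\tau(V)$ be the worst-case redundancy of Algorithm $\dkt$ with parameter $\tau$ against competitors of variation at most $V$.

\begin{thm}\label{thm:main2}
Let $V$ be admissible.

\noindent\textup{(a)} For $\tau=\sqrt{(N-1)n/(eV)}$ we have
\[
  \limsup\frac{R_n^\tau(V)}{R_n(V)}\le\sqrt{\frac{e(N-1)}{\kappa_N}} .
\]
The right side is at most $\sqrt{e/\kappa}$ and tends to $\sqrt{e/(2\kappa)}$ as $N\to\infty$.

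\noindent\textup{(b)} If $N=2$ and $V\to\infty$, then for every choice $\tau=\tau(n)\ge2$
\[
  \liminf\frac{R_n^\tau(V)}{R_n(V)}\ge\frac\pi{\sqrt{6\kappa}}\ge\frac\pi{\sqrt{3e}}>1.1 .
\]
\end{thm}
\begin{proof}
Part (a) follows from Proposition~\ref{prp:dkt} and Theorem~\ref{thm:main1}.

For (b) let $r=\lfloor V/2\rfloor$ and $L=\lfloor n/(r+1)\rfloor$.
Let $x^n$ consist of $r+1$ constant segments of length $L$ with alternating letters, the last one extended to position $n$.
A competitor of variation $2r$ has code length $0$ on it.
Let $b_t$ be the value of $c\,s_{t-1}$ at the letter other than $x_t$.
This wrong letter receives probability $(b_t+1/2)/m_t\ge(b_t+1/2)/\tau$.
So step $t$ costs at least $1/(2\tau)-\ln(1-b_t/\tau)$.
After passing to a subsequence, one of three cases applies.

\block{Case 1: $\tau$ is bounded.}
The code length is $\Omega(n)$, whereas $R_n(V)=o(n)$.

\block{Case 2: $\tau=\Omega(L)$.}
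Then $c^L=\Omega(1)$.
At the start of any segment but the first, the total count $m$ is $\Omega(L)$, and the wrong letter holds at least half of it.
During the next $L$ steps its count is at least $c^Lm/2$ and the total is at most $m+L$.
Again the code length is $\Omega(n)$.

\block{Case 3: $\tau\to\infty$ and $\tau=o(L)$.}
In step $j$ of any segment but the first, $b_t\ge\tau(1-c^L)c^j$.
As in \cite{mattern15}, we use $\int_0^\infty-\ln(1-e^{-u})\,du=\pi^2/6$.
The code length is at least
\[
  \frac n{2\tau}+(1-o(1))\frac{\pi^2r\tau}6\ \ge\ (1-o(1))\sqrt{\frac{\pi^2nV}6}.
\]
Theorem~\ref{thm:main1} now gives the claim.
\end{proof}

\noindent
With the numerical value of $\kappa$, the best discount factor on a binary alphabet loses a factor between $1.54$ and $1.99$ when $V\to\infty$.
For large alphabets the upper bound on the loss approaches $1.40$.

\section{Conclusion}\label{sec:conclusion}

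We have determined the leading term of the minimax redundancy against competitors of bounded total variation.
It is caused by rare letters alone.
For a binary alphabet, and in the limit of large alphabets, its constant is given by equation \eqref{eq:ode}.
Exponentially aged frequencies have the optimal order, but the discounted KT-estimator does not have the optimal binary constant.

The main practical question is whether a simple estimator can close this gap.
Lemma~\ref{lem:renewal} suggests one feature of such an estimator: the limiting problem forgets its past completely after a sufficiently long absence of the rare letter, which exponential aging never does.
It would also be interesting to find a differential equation for $\kappa_N$ with $N\ge3$, to certify the digits of $\kappa$, and to determine the corresponding constant for the expected redundancy.

\begin{thebibliography}{99}\small

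\bibitem{baby19}
D.~Baby and Y.-X. Wang.
Online forecasting of total-variation-bounded sequences.
In \emph{Proc. NeurIPS}, 2019. arXiv:1906.03364.

\bibitem{baby21}
D.~Baby and Y.-X. Wang.
Optimal dynamic regret in exp-concave online learning.
In \emph{Proc. COLT}, 2021.

\bibitem{plg}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}.
Cambridge University Press, 2006.

\bibitem{cover96}
T.~M. Cover and E.~Ordentlich.
Universal portfolios with side information.
\emph{IEEE Trans. Inf. Theory}, 42, 1996.

\bibitem{davies01}
P.~L. Davies and A.~Kovac.
Local extremes, runs, strings and multiresolution.
\emph{Ann. Statist.}, 29, 2001.

\bibitem{erlang09}
A.~K. Erlang.
The theory of probabilities and telephone conversations.
\emph{Nyt Tidsskrift for Matematik B}, 20, 1909.

\bibitem{flajolet02}
P.~Flajolet and W.~Szpankowski.
Analytic variations on redundancy rates of renewal processes.
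\emph{IEEE Trans. Inf. Theory}, 48, 2002.

\bibitem{howard91}
P.~G. Howard and J.~S. Vitter.
Analysis of arithmetic coding for data compression.
In \emph{Proc. Data Compression Conference}, 1991.

\bibitem{jacobsen24}
A.~Jacobsen and A.~Cutkosky.
Online linear regression in dynamic environments via discounting.
In \emph{Proc. ICML}, 2024.

\bibitem{mammen97}
E.~Mammen and S.~van~de Geer.
Locally adaptive regression splines.
\emph{Ann. Statist.}, 25, 1997.

\bibitem{mattern13}
C.~Mattern.
On probability estimation via relative frequencies and discount.
arXiv:1311.1723, 2013.

\bibitem{mattern15}
C.~Mattern.
On probability estimation by exponential smoothing.
arXiv:1501.01202, 2015.

\bibitem{mattern17}
C.~Mattern.
Generalized probability smoothing.
arXiv:1712.02151, 2017.

\bibitem{merhav93}
N.~Merhav.
On the minimum description length principle for sources with piecewise constant parameters.
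\emph{IEEE Trans. Inf. Theory}, 39, 1993.

\bibitem{mourtada23}
J.~Mourtada.
Universal coding, intrinsic volumes, and metric complexity.
arXiv:2303.07279, 2023.

\bibitem{oneill12}
A.~O'Neill, M.~Hutter, W.~Shao and P.~Sunehag.
Adaptive context tree weighting.
In \emph{Proc. Data Compression Conference}, 2012.

\bibitem{pitman12}
J.~Pitman and G.~Uribe Bravo.
The convex minorant of a L\'evy process.
\emph{Ann. Probab.}, 40, 2012.

\bibitem{shamir99}
G.~I. Shamir and N.~Merhav.
Low-complexity sequential lossless coding for piecewise-stationary memoryless sources.
\emph{IEEE Trans. Inf. Theory}, 45, 1999.

\bibitem{shtarkov87}
Yu.~M. Shtarkov.
Universal sequential coding of single messages.
\emph{Probl. Inf. Transm.}, 23, 1987.

\bibitem{willems96}
F.~M.~J. Willems.
Coding for a binary independent piecewise-identically-distributed source.
\emph{IEEE Trans. Inf. Theory}, 42, 1996.

\bibitem{zhang26}
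Y.-J. Zhang, Y.-X. Wang, P.~Zhao and K.~Jamieson.
Universal dynamic portfolios.
arXiv:2609.34643, 2026.

\end{thebibliography}

\end{document}
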